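# Worst-Case Termination Times for Mixtures of Proper Policies

Claude

*Autonomous unpublished manuscript*

Suppose that each of several policies for a stochastic shortest path problem with $n$ nonterminal states terminates in expected time at most $\tau$ from every state. We ask how long termination can take if, at every stage, we draw one of these policies at random with fixed probabilities. The question comes from the analysis of Value-Policy Iterations by Raman and Joshi [5], where this time is estimated for two policies as if their transition matrices commuted. We show that for every fixed $n\ge 2$ the worst case is
$$\left(\tfrac14+o(1)\right)\tau^{(n+1)/2}\qquad\text{as }\tau\to\infty .$$
For two policies and all $\tau\ge 2n$, the worst case is $(\tau/n)^{(n+1)/2}$ up to a factor $2^{O(n)}$. We also treat problems with no termination state. For fixed $N\ge3$, a mixture of $N$-state chains with Cesàro mixing times at most $\tau$ has Cesàro mixing time $O(\tau^{N/2})$, and this exponent is optimal.

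Switching between well-behaved chains can produce a badly behaved one. This is the mechanism of Parrondo's paradox [4] and of the exponential hitting times on evolving graphs in [1]. The upper bounds for switched chains in [7] and [6] assume, respectively, a common stationary distribution and a stability condition. We assume neither. The mixtures studied here also appear in [2], where optimizing their weights is shown to be NP-hard. The only previous general upper bound that we know of is the elementary $O(\tau^n)$ for fixed $n$.

## 1 Stochastic Shortest Path

### 1.1 Notation

We use the model of [3] and [5], with states $1,\dots,n$ and an absorbing termination state $t$. We identify a stationary policy with its $n\times n$ substochastic transition matrix $P$. Let $e$ be the vector of ones and $\|\cdot\|$ the $\ell^\infty$ norm. The largest expected termination time is
$$H(P)=\Big\|\sum_{m\ge0}P^me\Big\|.$$
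The policy is proper exactly when $H(P)<\infty$, and then $H(P)=\|(I-P)^{-1}\|$. Thus $H(P)$ is the norm of the inverse applied in a policy evaluation or a semismooth Newton step.

A *mixture* of $P_1,\dots,P_k$ is a matrix $P=\sum_j\lambda_jP_j$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$. A mixture of proper policies is proper, since a path to $t$ that is possible under $P_1$ is possible under $P$. For $\tau\ge1$, define
$$M_n(\tau)=\sup\{H(P): P\text{ is a mixture of policies with }H(P_j)\le\tau\}.$$

> **Remark 1.1.** Suppose that every policy assembled state by state from the rows of $P_1,\dots,P_k$ has $H\le\tau$. Then so does every mixture, by the theory in [3] with stage cost $-1$. We assume the bound only for the $k$ given policies.

### 1.2 A Slow Mixture

**Proposition 1.2 (Two Paths)**

Let $n\ge2$ and $\tau\ge2n$. There are two policies with $H(P_1),H(P_2)\le\tau$ and a mixture $P$ of them with
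$$H(P)\ge\frac12\Big(\frac{\tau}{2n}\Big)^{(n+1)/2}.$$

*Proof.* Join state $1$ to $t$ by two disjoint paths, with $r_1=\lfloor n/2\rfloor$ and $r_2=n-1-r_1$ interior states. Put $\epsilon=2n/\tau$. On path $j$, policy $j$ advances with probability $\epsilon$ and otherwise stays in place. From an interior state of the other path, it returns to state $1$. Then $H(P_j)\le1+(r_j+1)/\epsilon\le\tau$.

Give policy $1$ weight $\lambda$. Starting at state $1$, the probability of terminating before spending another stage there is at most
$$q=\lambda\epsilon\Big(\frac{\lambda\epsilon}{1-\lambda}\Big)^{r_1}+(1-\lambda)\epsilon\Big(\frac{(1-\lambda)\epsilon}{\lambda}\Big)^{r_2}.$$
Hence $H(P)\ge1/q$. Take $\lambda=1/2$ if $n$ is odd, and $(1-\lambda)/\lambda=\epsilon^{1/n}$ if $n$ is even. In both cases $q=2\lambda\epsilon^{(n+1)/2}$. □

> **Remark 1.3.** The proof of [5, Proposition 3.25] expands the powers of a mixture of two proper policies by the binomial theorem. It obtains $H(P)\le2n+n\gamma/(1-\gamma)$, where $\gamma$ bounds the probability that either policy runs for more than $n$ stages. With $n=7$, $\epsilon=1$ and $\lambda=1/2$, the example above has $\gamma=0$ and expected time $22$ from state $1$. So this estimate fails, although the invertibility of $I-P$ deduced from it is correct.

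### 1.3 Termination Bounds

We sort the states by a potential and argue one cut at a time. This is a familiar device (see, for example, [7, Lemma 6.1]). The main step is to replace each policy by a single increasing path.

**Definition 1.4 (Routes and Ladders).** Fix heights $0=h_1\le h_2\le\dots\le h_{n+1}$, and call the indices *rungs*. A *route* is a sequence $1=i_0<i_1<\dots<i_m=n+1$, together with positive durations for its $m$ steps that sum to at most $\tau$.

If the route steps from $i$ to $l$ with duration $s$, its *slope* at $i$ is $\sigma_i=(h_l-h_i)/s$. If it skips $i$, we set $\sigma_i=0$.

A $\tau$-*ladder* consists of the heights and a random route, taking finitely many values, such that
$$E[\sigma_i]\le1+\beta_ih_i\quad(1\le i\le n),\qquad\text{where }\beta_i=\Pr(\text{the route skips }i).\tag{1}$$
Let $L_n(\tau)$ be the supremum of $h_{n+1}$ over all $\tau$-ladders.

**Lemma 1.5 (Route Lemma)**

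Fix the heights, and let $H(Q)\le\tau$. Regard $t$ as rung $n+1$, and define the drift $D_Q(i)=\sum_{l=1}^{n+1}Q_{il}(h_l-h_i)$. There is a route such that $D_Q(i)\ge\sigma_i$ at each visited rung $i\le n$, and $D_Q(i)\ge-h_i$ at each skipped rung.

*Proof.* The second inequality always holds, because the heights are nonnegative. Let $J(i)$ be the expected termination time under $Q$, with $J(n+1)=0$.

Start at rung $1$. At a rung $a\ne n+1$, let
$$\sigma=\min_{l:\,J(l)<J(a)}\frac{h_l-h_a}{J(a)-J(l)}.$$
Step to a minimizer $b$ with the smallest $J(b)$, and give the step duration $J(a)-J(b)$. The process reaches $n+1$, and the durations sum to $J(1)\le\tau$.

We claim that at every step
$$h_l-h_a\ge\sigma\,(J(a)-J(l))\quad\text{for all }l.\tag{$*$}$$
Let $\sigma'$ be the previous slope, with $\sigma'=0$ at rung $1$. Then $(*)$ holds with $\sigma'$ in place of $\sigma$. At rung $1$ this is clear. At later rungs it follows from $(*)$ for the previous step, which is an equality at $l=a$. Consequently $\sigma\ge\sigma'$, which gives $(*)$ when $J(l)\ge J(a)$. For the other $l$, it is the definition of $\sigma$.

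By the tie-breaking rule, $\sigma>\sigma'$ at every step after the first. These steps therefore gain height, so the rungs increase. Finally, average $(*)$ over $l$ with weights $Q_{al}$, and use $J(a)-(QJ)(a)=1$. This gives $D_Q(a)\ge\sigma$. □

Now fix a ladder. By *gap* $i$ we mean the interval between rungs $i$ and $i+1$. Put
$$d_i=h_{i+1}-h_i,\qquad A_i=\sum_{l\le i}E[\sigma_l],\qquad A_0=0.$$
Each route crosses gap $i$ in one step, which starts at some rung $a\le i$. We say that it spends time $d_i/\sigma_a$ in the gap, or time $0$ if $d_i=0$. These times sum to at most $\tau$.

Let $\theta_i$ be the largest time that any route of the ladder spends in gap $i$. Then $d_i\le\theta_i\sigma_a$, and $a\le i-1$ whenever the route skips $i$. Taking expectations and using (1), we obtain
$$d_i\le\theta_iA_i,\qquad \beta_id_i\le\theta_iA_{i-1},\qquad A_i\le A_{i-1}+1+\beta_ih_i.\tag{2}$$
The steps that start at rungs $1,\dots,i$ rise by at least $h_{i+1}$ in time at most $\tau$. Together with (1), this gives
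$$h_{i+1}\le\tau A_i,\qquad A_i\le i(1+h_i).\tag{3}$$

The bounds (3) alone give $h_{n+1}=O(\tau^n)$. The improvement comes from (2), in which a large $\beta_i$ helps $A_i$ but limits $d_i$.

**Lemma 1.6 (Growth Lemma)**

Let $\Theta\ge1$. Call $(p,q)$ *admissible at* $i$ if
$$\max\{1,A_i\}\le p\le q\le\Theta p\quad\text{and}\quad h_{i+1}\le q.$$
If $(p,q)$ is admissible at $i-1$, then some pair $(p',q')$ admissible at $i$ satisfies
$$p'q'\le9\Theta(1+\theta_i/\Theta)^2\,pq.$$

*Proof.* Put $b=\max\{\beta_i,p/q\}\le1$ and $u=\min\{bq,p/b\}\ge p$. By (2),
$$A_i\le p+1+\beta_iq\le3bq,$$
so $d_i\le3\theta_ibq$.

We also have $d_i\le3\theta_ip/b$. If $b=\beta_i$, this follows from the middle inequality in (2). Otherwise it holds because $bq=p\le p/b$. Since $h_i\le q\le\Theta u$, we obtain
$$h_{i+1}\le(\Theta+3\theta_i)u.$$

Set $c=3(1+\theta_i/\Theta)$, $p'=cbq$ and $q'=c\Theta u$. Then $p'\ge\max\{1,A_i\}$ and $q'\ge h_{i+1}$. The inequalities $p'\le q'\le\Theta p'$ follow from $u\le bq\le q\le\Theta u$. Finally, $u\le p/b$ gives $p'q'\le c^2\Theta pq$. □

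**Corollary 1.7 (Height of a Ladder)**

A $\tau$-ladder with at most $k$ routes satisfies
$$h_{n+1}\le6^n\,\Theta^{(n+1)/2},\qquad\text{where }\Theta=\max\{1,\ \tau\min(1,k/n)\}.$$
In particular, $L_n(\tau)\le6^n\tau^{(n+1)/2}$.

*Proof.* We have $\theta_i\le\tau$ and $\sum_i\theta_i\le k\tau$, so the mean of the $\theta_i$ is at most $\Theta$. By the AM–GM inequality, $\prod_i(1+\theta_i/\Theta)\le2^n$.

The pair $(1,1)$ is admissible at $0$. Applying Lemma 1.6 $n$ times gives a pair admissible at $n$ with
$$h_{n+1}^2\le q^2\le\Theta pq\le36^n\Theta^{n+1}.\qquad\square$$

**Theorem 1.8 (Termination Bound)**

If $P$ is a mixture of $k$ policies with $H(P_j)\le\tau$, then
$$H(P)\le6^n\max\{1,\ \tau\min(1,k/n)\}^{(n+1)/2}.$$
For $k=2$, $n\ge2$ and $\tau\ge2n$, this bound is attained up to a factor $4\cdot12^n$.

*Proof.* Let $J=(I-P)^{-1}e$, and number the states so that $J(1)\ge\dots\ge J(n)$. Put $h_i=H(P)-J(i)$ and $h_{n+1}=H(P)$. The drift of $P$ is then $1$ at every nonterminal state.

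With probability $\lambda_j$, choose the route that Lemma 1.5 assigns to $P_j$. Then
$$1=\sum_j\lambda_jD_{P_j}(i)\ge E[\sigma_i]-\beta_ih_i.$$
This is a ladder with at most $k$ routes, so Corollary 1.7 applies. The last assertion follows from Proposition 1.2. □

> **Remark 1.9.** Fix $n$, and suppose that all weights are at least a fixed $\lambda_0>0$. Then $\beta_i=0$ or $\beta_i\ge\lambda_0$, so (2) gives $d_i\le\tau(1+A_{i-1})/\lambda_0$. Induction with (3) yields $H(P)=O(\tau^{\lceil n/2\rceil})$. For even $n$, the exponent $(n+1)/2$ therefore requires a weight that tends to $0$, as in Proposition 1.2.

## 2 Infinite-Horizon MDP

### 2.1 Notation

We now consider stochastic matrices on $N=n+1\ge3$ states, with no distinguished termination state. Write $\operatorname{sp}(J)=\max J-\min J$, and define
$$\kappa(P)=\sup\{\operatorname{sp}(J):\operatorname{sp}(J-PJ)\le1\}.$$
When finite, this is the largest span of a differential cost vector for stage costs in $[0,1]$. It is also Seneta's condition number for the stationary distribution [8].

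If $\kappa(P)<\infty$, then $I-P$ is invertible on vectors modulo constants. So for every $f$ there is a $J$ with
$$J-PJ=f-(\pi f)e,\qquad\operatorname{sp}(J)\le\kappa(P)\operatorname{sp}(f),\tag{4}$$
where $\pi$ is the stationary distribution.

Let $C_m=\frac1m\sum_{s<m}P^s$. The *Cesàro mixing time* $m(P)$ is the least $m$ such that $\operatorname{sp}(C_mf)\le\frac12\operatorname{sp}(f)$ for all $f$. Equivalently, any two rows of $C_m$ are within total variation distance $1/2$.

**Proposition 2.1 (Properties of $\kappa$)**

(a) We have $\kappa(P)\le m(P)\le\lceil4\kappa(P)\rceil$.

(b) For a proper policy, viewed as a chain on $\{1,\dots,n,t\}$, we have $\kappa=H$.

*Proof.* For (a), the bound $\operatorname{sp}(J-C_mJ)\le\frac{m-1}{2}\operatorname{sp}(J-PJ)$ gives the first inequality. By (4), $C_mf$ equals $(J-P^mJ)/m$ up to a constant, which gives the second.

For (b), normalize $J(t)=0$. Then $f=J-PJ$ vanishes at $t$, so $-a\le f\le b$ for some $a,b\ge0$ with $a+b=\operatorname{sp}(f)$. Hence $-aH\le J\le bH$. Equality in $\operatorname{sp}(J)\le H\operatorname{sp}(f)$ holds when $f=1$ on the nonterminal states. □

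Let $\widetilde M_N(\tau)$ be the supremum of $\kappa(P)$ over mixtures of chains with $\kappa(P_j)\le\tau$. Part (b) shows that $M_n(\tau)\le\widetilde M_{n+1}(\tau)$.

### 2.2 Mixing Bounds

We obtain a ladder by folding the range of $J$ at its midpoint.

**Lemma 2.2 (Folding Lemma)**

We have $\widetilde M_{n+1}(\tau)\le L_n(\tau)+L_{n-1}(\tau)$.

*Proof.* Let $P=\sum_j\lambda_jP_j$ with $\kappa(P_j)\le\tau$. Take a nonconstant $J$ for which $f=PJ-J$ has span at most $1$. Normalize $J$ to have minimum $0$ at a state $u$ and maximum $D$ at a state $v$. Since $f(u)\ge0\ge f(v)$, we have $|f|\le1$ and $f(u)-f(v)\le1$. Put $f_j=P_jJ-J$.

Call a state $x$ *low* if $J(x)\le D/2$, and *high* otherwise. Give it height $\min\{J(x),D-J(x)\}$. Let rung $1$ represent both $u$ and $v$, and sort the other states by height into rungs $2,\dots,n$. Put $h_{n+1}=D-h_n\ge h_n$. Then $J\ge h_{n+1}$ at high states, and $D-J\ge h_{n+1}$ at low states.

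Let $w_j$ be the stationary mass of the high states under $P_j$, and suppose $w_j>0$. Apply (4) to $P_j$ and the indicator of the low states. This gives a function of span at most $\tau$ whose expected decrease at each low state is $w_j$. By optional stopping, $P_j$ leaves the low states in expected time at most $\tau/w_j$.

Apply Lemma 1.5 to the restriction of $P_j$ to the low states, with $\tau/w_j$ in place of $\tau$, and multiply the durations by $w_j$. We obtain a route through low rungs such that $f_j(x)\ge w_j\sigma_i$ at each state $x$ on it, where $i$ is the rung of $x$. Choose this route with probability $\lambda_jw_j$. In the same way, using $D-J$, construct a route through high rungs and choose it with probability $\lambda_j(1-w_j)$. Routes of probability $0$ are omitted.

Consider a low state $x$ at a rung $i\ge2$. Conditionally on $j$, the expectation of $\sigma_i-h_i1_{\{i\text{ skipped}\}}$ is at most $w_j\sigma_i$ if the low route of $j$ visits $i$, and it is $-h_i$ otherwise. In both cases it is at most $f_j(x)$. Averaging over $j$ gives (1), because $f(x)\le1$. High states are symmetric. At rung $1$,
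$$E[\sigma_1]\le f(u)-f(v)\le1.$$

We have constructed a ladder, so $D-h_n\le L_n(\tau)$. If we end each route at rung $n$ as soon as it reaches or passes that rung, no slope increases. Hence also $h_n\le L_{n-1}(\tau)$. □

**Theorem 2.3 (Mixing Bound)**

Let $P$ be a mixture of chains on $N\ge3$ states, and let $\tau\ge1$. If every $\kappa(P_j)\le\tau$, then
$$\kappa(P)\le2\cdot6^{N-1}\tau^{N/2}.$$
If every $m(P_j)\le\tau$, then $m(P)\le\lceil8\cdot6^{N-1}\tau^{N/2}\rceil$. For each $N$, the exponent $N/2$ is optimal in both statements, even for two chains.

*Proof.* The bounds follow from Lemma 2.2, Corollary 1.7 and Proposition 2.1(a). Optimality follows from Propositions 1.2 and 2.1. □

## 3 The Leading Constant

### 3.1 Structure of Tall Ladders

Fix $n\ge2$. In Sections 3.1 and 3.2 we consider a sequence of $\tau$-ladders with $\tau\to\infty$, for which
$$K=h_{n+1}/\tau^{(n+1)/2}$$
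is bounded away from $0$. By Corollary 1.7, $K$ is also bounded above.

We write $U\lesssim W$ for $U=O(W)$, $U\asymp W$ if each is $O$ of the other, and $U\ll W$ for $U=o(W)$. We write $U\preceq W$ for $U\le(1+o(1))W$.

After passing to a subsequence, each gap $i$ is either *steep*, meaning $h_i\ll h_{i+1}$, or *flat*, meaning $h_i\asymp h_{i+1}$. Put $\Phi_i=A_ih_{i+1}$.

**Lemma 3.1 (Blocks)**

We have $\Phi_i\asymp\tau^i$ for $1\le i\le n$. The rungs $2,\dots,n$ split into blocks of one or two consecutive rungs, with a steep gap directly below and above each block. Moreover:

(a) For a block $\{i\}$, we have $A_i\preceq\beta_ih_i$.

(b) For a block $\{i,i+1\}$, we have $h_i\asymp h_{i+1}\asymp\tau^{i/2}$, $\;h_{i+2}\asymp\tau^{i/2+1}$ and $A_{i-1}\asymp\tau^{i/2-1}$.

*Proof.* Take $\Theta=\tau$ in Lemma 1.6. By (3), the smallest admissible pair at $i$ is
$$p_i=\max\{1,A_i\},\qquad q_i=\max\{p_i,h_{i+1}\}.$$
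Thus $p_0q_0=1$ and $p_iq_i\le36\tau\,p_{i-1}q_{i-1}$. Also $p_nq_n\ge h_{n+1}^2/\tau\gtrsim\tau^n$. It follows that $p_iq_i\asymp\tau^i$ for every $i$.

Since $A_1\le1$, this gives $h_2\asymp\tau$. By (3), we then have $1\lesssim A_i\lesssim h_{i+1}$ for all $i\ge1$. Hence $\Phi_i\asymp p_iq_i\asymp\tau^i$. Combining this with $A_{i-1}\lesssim h_i\le\tau A_{i-1}$, we obtain
$$\tau^{(i-1)/2}\lesssim h_i\lesssim\tau^{i/2}\qquad(2\le i\le n+1).$$

Gaps $1$ and $n$ are steep. If gap $i$ is flat, the last display forces $h_i\asymp h_{i+1}\asymp\tau^{i/2}$. So two adjacent gaps cannot both be flat, which gives the blocks. In this case (3) gives $A_{i+1}\lesssim\tau^{i/2}$, and (b) follows from the estimates of $\Phi_{i+1}$, $\Phi_{i-1}$ and $h_{i+2}$.

For a block $\{i\}$, we have
$$A_i/A_{i-1}\asymp\tau h_i/h_{i+1}\ge h_i/A_i.$$
Since $A_{i-1}\lesssim1+h_{i-1}\ll h_i$, this implies $A_i\gg A_{i-1}\gtrsim1$. Now (a) follows from (2). □

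### 3.2 Upper Bound

For each route, let $s_i$ be the duration of the step that crosses gap $i$, and let $\ell_i$ be the height at which that step ends. Put $c_i=E[1/s_i]$. If gap $i$ is steep, the slope of this step is $(1-o(1))\ell_i/s_i$, uniformly over routes. Therefore, for a steep gap $i$ and any $y>0$,
$$E[\ell_i/s_i]\preceq A_i,\qquad\Pr(\ell_i\ge y)\preceq\tau A_i/y.\tag{5}$$
We will repeatedly use the Cauchy–Schwarz inequality in the form
$$\sum_j\frac{u_j}{r_j}\ge\Big(\sum_j\sqrt{u_j}\Big)^2\qquad\text{for }u_j\ge0,\ r_j>0,\ \sum_jr_j\le1.\tag{6}$$

**Lemma 3.2 (One Rung)**

For a block $\{i\}$, we have $\Phi_i\preceq\tau\Phi_{i-1}$ and $\Phi_i\preceq\tau A_{i-1}^2/(4c_{i-1})$.

*Proof.* Put $B=\beta_ih_{i+1}/\tau$. Lemma 3.1(a) gives $\Phi_i\preceq\tau h_iB$. We always have $\ell_{i-1}\ge h_i$, and $\ell_{i-1}\ge h_{i+1}\gg h_i$ when $i$ is skipped. So (5) gives
$$c_{i-1}h_i+B\preceq A_{i-1}.$$
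The first assertion follows from $B\preceq A_{i-1}$, and the second from the AM–GM inequality. □

**Lemma 3.3 (Two Rungs)**

For a block $\{i,i+1\}$, we have $\Phi_{i+1}\preceq\tau^2\Phi_{i-1}$.

*Proof.* Rescale by putting
$$a=\frac{h_i}{\tau^{i/2}},\quad b=\frac{h_{i+1}}{\tau^{i/2}},\quad G=\frac{h_{i+2}}{\tau^{i/2+1}},\quad V=\frac{A_{i-1}}{\tau^{i/2-1}},\quad s=\frac{s_{i-1}}\tau,\quad s'=\frac{s_{i+1}}\tau.$$
By Lemma 3.1(b), $a,b,G,V\asymp1$. Also $a\le b$.

Within the block, the route may visit only $i+1$, only $i$, or both rungs. Call these events $X$, $Y$ and $Z$, and let $x,y,z$ be their probabilities. On each of them $s+s'\le1$. By (5), the route skips both rungs with probability $O(1/\tau)$. Thus $x+y+z\to1$, $\beta_i=x+o(1)$ and $\beta_{i+1}=y+o(1)$.

Apply (5) at gap $i-1$, and apply (1) at rungs $i$ and $i+1$. This gives
$$\begin{aligned}
E[(b1_X+a1_{Y\cup Z})/s]&\le V+o(1),\\
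G\,E[1_Y/s']&\le xa+o(1),\\
G\,E[1_{X\cup Z}/s']&\le yb+o(1).
\end{aligned}\tag{7}$$
Adding the last two lines and using $s'\le1$ shows that $G\le2b$ for large $\tau$. By (2),
$$\Phi_{i+1}/\tau^{i+1}\le(xa+yb)G+o(1).\tag{8}$$

For bounded multipliers $w,w'\ge0$, define
$$\Psi=\begin{cases}
b/s+w'G/s'-wa-G&\text{on }X,\\
a/s+wG/s'-w'b-bG/a&\text{on }Y,\\
a/s+w'G/s'&\text{on }Z,
\end{cases}$$
and $\Psi=0$ elsewhere. Adding the lines of (7) with weights $1,w,w'$, we obtain
$$E[\Psi]\le V-(xa+yb)G/a+o(1).\tag{9}$$

Choose $w=b/a$ and $w'=G/b$. By (6),
$$\begin{aligned}
\text{on }X:\quad&\Psi\ge(\sqrt b+G/\sqrt b)^2-b-G\ge0,\\
\text{on }Y:\quad&\Psi\ge(\sqrt a+\sqrt{bG/a})^2-G-bG/a=a+2\sqrt{bG}-G\ge0.
\end{aligned}$$
Clearly $\Psi\ge0$ on $Z$. Hence $(xa+yb)G\le aV+o(1)$. Since $aV=\Phi_{i-1}/\tau^{i-1}\asymp1$, the result follows from (8). □

**Proposition 3.4 (Asymptotic Height)**

For fixed $n\ge2$, we have $L_n(\tau)\le(\frac14+o(1))\tau^{(n+1)/2}$.

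*Proof.* It suffices to prove $K\le\frac14+o(1)$ for sequences as in Section 3.1. Apply (5) at gap $n$, and apply Lemmas 3.2 and 3.3 to the blocks above a steep gap $i$. This gives
$$c_nh_{n+1}^2\preceq\Phi_n\preceq\tau^{n-i}\Phi_i.\tag{10}$$
We distinguish three cases according to the first block.

**Case 1: the first block is $\{2\}$.** Lemma 3.2 and $A_1\le1$ give $\Phi_2\preceq\tau/(4c_1)$. By (10),
$$h_{n+1}^2\preceq\frac{\tau^{n-1}}{4c_1c_n}.$$
By (5), gaps $1$ and $n$ are crossed by different steps with probability $1-o(1)$. On this event $s_1s_n\le\tau^2/4$. Hence
$$c_1c_n\ge\big(E[(s_1s_n)^{-1/2}]\big)^2\ge(4-o(1))/\tau^2,$$
which gives $K\preceq\frac14$.

In the remaining cases we use the notation of Lemma 3.3 with $i=2$, so that $V=A_1\le1$.

**Case 2: the first block is $\{2,3\}$ and $n=3$.** Here $K=G$. The third line of (7) shows that $y\gtrsim1$, and the second then shows that $x\gtrsim1$. Substituting these two lines into the first gives
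$$\frac{E[1_X/s]\,E[1_{X\cup Z}/s']}{y}+\frac{E[1_{Y\cup Z}/s]\,E[1_Y/s']}{x}\preceq\frac VG.$$
Since $ss'\le\frac14$ on $X$, the Cauchy–Schwarz inequality gives $E[1_X/s]\,E[1_X/s']\ge4x^2$. The same holds for $Y$ and $y$. Also $E[1_X/s]\ge x$ and $E[1_Y/s']\ge y$. So the left side is at least
$$4\Big(\frac{x^2}y+\frac{y^2}x\Big)+E\Big[1_Z\Big(\frac{x}{ys'}+\frac{y}{xs}\Big)\Big]\ge4(x+y)+4z=4-o(1).$$
Thus $K\preceq\frac14$.

**Case 3: the first block is $\{2,3\}$ and $n\ge4$.** Put $s''=s_n/\tau$. By (8) and (10),
$$K^2E[1/s'']\le(xa+yb)G+o(1).$$
Together with (9), this gives
$$E[\Psi']\le1+o(1),\qquad\text{where }\Psi'=\Psi+\frac{K^2}{as''},\tag{11}$$
for any bounded multipliers.

By (5), a single step crosses both gaps $3$ and $n$ with probability $O(\tau^2/h_{n+1})=o(1)$. So with probability $1-o(1)$, one of $X,Y,Z$ occurs and $s+s'+s''\le1$. Since $\Psi'\ge-O(1)$ everywhere, it suffices to choose $w,w'$ so that $\Psi'\ge4K$ on this event.

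Dividing $a,b,G,K$ by $K$ divides $\Psi'$ by $K$, so we may take $K=1$ in this last calculation. On $Z$, (6) gives $\Psi'\ge(\sqrt a+1/\sqrt a)^2\ge4$ for any multipliers. Put $\rho=\sqrt{b/a}\ge1$.

If $\rho>2$, keep $w=b/a$ and $w'=G/b$. By (6),
$$\begin{aligned}
\text{on }X:\quad&\Psi'\ge(\sqrt b+G/\sqrt b+1/\sqrt a)^2-b-G\ge2\rho+G\ge4,\\
\text{on }Y:\quad&\Psi'\ge(\sqrt a+1/\sqrt a+\sqrt{bG/a})^2-G-bG/a\ge4+2\sqrt{bG}-G\ge4.
\end{aligned}$$

If $\rho\le2$, take $w=\rho^2G/a$ and $w'=G/a$. By (6) and the AM–GM inequality,
$$\begin{aligned}
\text{on }X:\quad&\Psi'\ge\Big(\sqrt b+\frac{1+G}{\sqrt a}\Big)^2-(\rho^2+1)G\ge4\rho(1+G)-(\rho^2+1)G\ge4,\\
\text{on }Y:\quad&\Psi'\ge\Big(\sqrt a+\frac{1+\rho G}{\sqrt a}\Big)^2-2\rho^2G\ge4+4\rho G-2\rho^2G\ge4.
\end{aligned}$$
The multipliers are bounded in both cases, so (11) gives $4K\le1+o(1)$. □

### 3.3 Matching Construction

We use one main policy that moves along a path, and $n-1$ rarely drawn policies that each send one state back to the start.

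**Proposition 3.5 (Extremal Mixtures)**

For fixed $n\ge2$, we have $M_n(\tau)\ge(\frac14-o(1))\tau^{(n+1)/2}$, using mixtures of $n$ policies.

*Proof.* Fix $0<c<\frac14$, let $\tau$ be large, and put $\eta=\tau^{-1/8}$. Write $t=n+1$. We define the policies as follows, with any unassigned probability going to a self-loop.

1. Policy $1$ moves from $i$ to $i+1$ with probability $2/\tau$ if $i\in\{1,n\}$, and with probability $1/(\eta\tau)$ otherwise.
2. For $2\le j\le n$, policy $j$ moves from $j$ to $1$ with probability $1$. It moves from $j-1$ to $j+1$ with probability $1/\tau$. From every other state $i$, it moves to $i+1$ with probability $1/(\eta\tau)$.

Each policy has $H(P_j)\le1+\tau+n\eta\tau=(1+o(1))\tau$. Define
$$h_1=0,\qquad h_2=\tau/4,\qquad h_i=\eta\tau^{i/2}\ \ (3\le i\le n),\qquad h_{n+1}=c\tau^{(n+1)/2}.$$
For $j\ge2$, give policy $j$ the weight
$$\lambda_j=\Big(\frac18-j\eta\Big)\frac{\tau^j}{h_jh_{j+1}}=O(\tau^{-1/4})=o(\eta),$$
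and give the remaining weight to policy $1$.

The drift of the mixture $P$ at state $1$ satisfies
$$D_P(1)\le(2+o(1))\frac{h_2}\tau+\frac{\lambda_2h_3}\tau\le1+o(1).$$
For $2\le i\le n-1$,
$$D_P(i)\le\frac{h_{i+1}}{\eta\tau}+\frac{\lambda_{i+1}h_{i+2}}\tau-\lambda_ih_i=\frac{\tau^i}{h_{i+1}}\big(\eta-(i+1)\eta+i\eta\big)=0.$$
Finally,
$$D_P(n)\le(2+o(1))\frac{h_{n+1}}\tau-\lambda_nh_n=\frac{\tau^n}{h_{n+1}}\Big(2c^2-\frac18+o(1)\Big)<0.$$

By optional stopping, the expected termination time from state $1$ is at least $(1-o(1))h_{n+1}$. To finish, rescale $\tau$ by a factor $1+o(1)$ and let $c$ increase to $\frac14$. □

We can now determine the worst case in both models.

**Theorem 3.6 (Worst-Case Mixtures)**

For every fixed $n\ge2$,
$$\lim_{\tau\to\infty}\frac{M_n(\tau)}{\tau^{(n+1)/2}}=\lim_{\tau\to\infty}\frac{\widetilde M_{n+1}(\tau)}{\tau^{(n+1)/2}}=\frac14.$$

*Proof.* By Proposition 2.1(b) and Lemma 2.2,
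$$M_n(\tau)\le\widetilde M_{n+1}(\tau)\le L_n(\tau)+L_{n-1}(\tau).$$
The last term is $O(\tau^{n/2})$ by Corollary 1.7. Propositions 3.4 and 3.5 give the matching upper and lower bounds. □

> **Remark 3.7.** The convergence in Theorem 3.6 is not claimed to be uniform in $n$. When only two policies are allowed, Theorem 1.8 gives the exponent, but we have not determined the leading constant for general $n$.

## References

[1] Chen Avin, Michal Koucký, and Zvi Lotker. How to explore a fast-changing world (cover time of a simple random walk on evolving graphs). In *Proceedings of ICALP*, pages 121–132, 2008.

[2] Ershad Banijamali, Yasin Abbasi-Yadkori, Mohammad Ghavamzadeh, and Nikos Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.

[3] Dimitri P. Bertsekas and John N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

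[4] Gregory P. Harmer and Derek Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 402:864, 1999.

[5] Vishal Raman and Sunay Joshi. Value-Policy Iterations. Manuscript, May 2023.

[6] Laurent Saloff-Coste and Jessica Zúñiga. Merging for time inhomogeneous finite Markov chains, Part I: Singular values and stability. *Electronic Journal of Probability*, 14:1456–1494, 2009.

[7] Thomas Sauerwald and Luca Zanetti. Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities. arXiv:1903.01342, 2019.

[8] Eugene Seneta. Sensitivity of finite Markov chains under perturbation. *Statistics & Probability Letters*, 17(2):163–168, 1993.
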